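\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\fc}{{\mathtt c}}
\newcommand{\fC}{{\mathtt C}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\del}{\partial}
\newcommand{\rd}{{\rm d}}
\newcommand{\rF}{{\rm F}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
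\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Long Time Validity of the Neural Tangent Hierarchy\\ and Training at Nearly Linear Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Yau \cite{HY} described the gradient flow of a deep network of width $m$ on $n$ samples by a hierarchy of equations for higher order kernels, the neural tangent hierarchy (NTH). Their a priori estimates stop before time $\sqrt m$. Their truncation theorem stops before time $\sqrt{\la m/n}$, where $\la$ bounds the smallest eigenvalue of the initial neural tangent kernel from below, and so it covers the whole of training only if $m\gg(n/\la)^3$.

We prove the a priori estimates up to time $T_*=\sqrt{mn/\Lambda}$, within logarithmic factors, where $1\leq\Lambda\lesssim n$ is the squared spectral norm of the initial feature matrices. The truncated NTH is an expansion in $t/T_*$ and is valid almost up to this time. Neither result needs linear independence of the inputs or an eigenvalue bound. With an eigenvalue bound, the approximation is uniform over all times once $m\geq(n\Lambda/\la^2)^{1+\epsilon}$. This width is at worst nearly quadratic in $n/\la$, and it is nearly linear in $n$ for $\tanh$ networks on well conditioned data. Finally, under the data assumption of Huang and Yau, we show that $\tanh$, sigmoid and softplus networks of any fixed depth reach zero training loss at width $n^{1+\epsilon}$.
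\end{abstract}

\section{Introduction}

A very wide neural network trains like a kernel method. At finite width the kernel moves, and its motion can be expanded in inverse powers of the width. Such an expansion describes the trained network only if it stays accurate until the data have been fitted, which takes longer when there are more data. \emph{For how long does the finite width expansion hold, and how wide must a network be for it to hold until the end of training?}

We work in the setting of \cite{HY}. A network with $H$ hidden layers of width $m$ maps $x^{(0)}=x\in\bR^d$ to
\begin{equation*}
z^{(\ell)}=W^{(\ell)}x^{(\ell-1)},\quad x^{(\ell)}=\frac{\sigma(z^{(\ell)})}{\sqrt m}\quad(1\leq\ell\leq H),\qquad f(x,\theta)=a^\top x^{(H)}.
\end{equation*}
Here $W^{(1)}\in\bR^{m\times d}$, $W^{(\ell)}\in\bR^{m\times m}$ for $\ell\geq2$, $a\in\bR^m$, and $\theta$ is the vector of all their entries. The training data $(x_\al,y_\al)_{\al=1}^n$ are deterministic. Let $f(\theta)\in\bR^n$ be the vector of the outputs $f_\al=f(x_\al,\theta)$, and let $J(\theta)$ be its Jacobian. All layers follow the gradient flow of $L(\theta)=\|f(\theta)-y\|^2/(2n)$:
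\begin{equation}\label{e:flow}
\del_t\theta_t=-\frac1nJ(\theta_t)^\top u_t,\qquad u_t=f(\theta_t)-y.
\end{equation}
The entries of $\theta_0$ are independent standard Gaussians. Other fixed variances change only the constants below. Since $\del_tL=-\|\del_t\theta_t\|^2$, the flow exists for all times and
\begin{equation}\label{e:energy}
\|u_t\|\leq\|u_0\|,\qquad\int_0^t\|\del_s\theta_s\|\,\rd s\leq\sqrt{t/n}\,\|u_0\|.
\end{equation}

\subsection{Neural Tangent Hierarchy}

Define functions of $\theta$ by $K^{(1)}(x_\al)=f_\al$ and
\begin{equation*}
K^{(r+1)}(x_{\al_1},\dots,x_{\al_r},x_\beta)=\big\langle\nabla_\theta K^{(r)}(x_{\al_1},\dots,x_{\al_r}),\nabla_\theta f_\beta\big\rangle,
\end{equation*}
and write $K^{(r)}_t$ for their values at $\theta_t$. The matrix $K^{(2)}=JJ^\top$ is the neural tangent kernel (NTK) of \cite{JGH}. The chain rule gives the NTH of \cite{HY},
\begin{equation}\label{e:NTH}
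\del_tK_t^{(r)}(x_{\al_1},\dots,x_{\al_r})=-\frac1n\sum_{\beta=1}^nK_t^{(r+1)}(x_{\al_1},\dots,x_{\al_r},x_\beta)(f_\beta(t)-y_\beta),\qquad r\geq1.
\end{equation}
For $p\geq2$, the truncated NTH is the closed system for $\tilde f=\tilde K^{(1)},\tilde K^{(2)},\dots,\tilde K^{(p)}$ given by
\begin{equation}\label{e:trunc}
\del_t\tilde K_t^{(r)}(\,\cdot\,)=-\frac1n\sum_{\beta=1}^n\tilde K_t^{(r+1)}(\,\cdot\,,x_\beta)(\tilde f_\beta(t)-y_\beta)\quad(r<p),\qquad\del_t\tilde K_t^{(p)}=0,
\end{equation}
with $\tilde K_0^{(r)}=K_0^{(r)}$. The case $p=2$ is regression with the initial NTK.

\subsection{Contribution}

Below, $T_*=\sqrt{mn/\Lambda}\gtrsim\sqrt m$ is the time scale defined in \eqref{e:Lambda}, and logarithmic factors are omitted.
\begin{itemize}
\item We extend the a priori estimates on $K_t^{(2)},\dots,K_t^{(p+1)}$ from time $m^{p/(2p+2)}$ to time $T_*$, which can be as large as $m$. The inputs need only be bounded.
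\item We extend the approximation by \eqref{e:trunc} from time $\sqrt{\la m/n}$ to time $T_*m^{-3/(4p+2)}$, with a smaller error and no eigenvalue assumption. Given an eigenvalue bound $\la$ and a large $p$, the approximation holds for all $t\geq0$ at width $(n\Lambda/\la^2)^{1+\epsilon}$.
\item For the activations named in \cite{HY}, and under the data assumption made there, we reduce the width that guarantees convergence to zero loss from $(n/\la)^3$ to $n^{1+\epsilon}$.
\end{itemize}

\subsection{Notations}

The depth $H$ and the integer $p\geq2$ are fixed. Positive constants $\fc,\fC,\fC'$ may depend on them and on the constants in the assumptions, but not on $m,n,d,\la$, and may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. The width is always taken to be large. We use $\|\cdot\|$ for the Euclidean norm of vectors, including $\theta$, and for the operator norm of linear maps. The Frobenius norm is $\|\cdot\|_\rF$, the largest absolute entry is $\|\cdot\|_\infty$, the entrywise product is $\odot$, and $e_1,\dots,e_n$ is the standard basis of $\bR^n$. The matrices with columns $x_\beta^{(\ell)}$ and $z_\beta^{(\ell)}$ are $X^{(\ell)}$ and $Z^{(\ell)}$. In this paper \emph{with high probability} means with probability at least $1-e^{-(\ln m)^2}$. This is weaker than the convention stated in \cite{HY}, and is suited to logarithmic bounds on Gaussian variables.

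\subsection{Related Work}

The closest work is \cite{HY}, where the kernels are evaluated at time zero by Gaussian conditioning and then controlled through their time derivatives. Li, Luo and Yip \cite{LLY} carried this method over to residual networks, again at cubic width. Related expansions in the width, for a fixed data set, appear in \cite{DG,AG,RYH}. For the linearization alone, Boix-Adser\`a and Littwin \cite{BL} showed that a rescaled smooth model stays close to its linearization for a time proportional to the rescaling factor. This is the analogue of our scale $\sqrt m$ when $p=2$ and $\Lambda\asymp n$. We know of no earlier result that controls the higher order hierarchy beyond the times in \cite{HY}.

For deep smooth networks in the present parametrization, convergence to zero loss was proved at quartic width in \cite{Du} and at cubic width in \cite{HY}. At initialization, nearly linear width is known to give a positive definite NTK \cite{NMM,Ban}. Convergence is also known with one layer of linear width \cite{NM,Ng}, and even at width about $\sqrt n$ \cite{BAM}, but for specially scaled initializations. With the present initialization and equal learning rates, Razborov \cite{Raz} treats one hidden ReLU layer on random spherical data when $m\gg\max\{n,(n/d)^4\}$, improving on \cite{OS}. Theorem \ref{t:linear} allows any fixed depth, deterministic data, and dimension as low as $\fC\ln n$.

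Several of our tools are borrowed. Controlling the Jacobian through the largest entry of the backpropagated vectors is the idea of \cite{LZB}, and the spectral norm of the data is exploited in \cite{OS}. Concentration for dynamics that are Lipschitz in Gaussian data on a good set is familiar from spin glasses \cite{BDG}. In Appendix \ref{s:linear} we use the small ball method \cite{KM}, Hermite expansions and Schur products as in \cite{OS,NMM}, and a version for smooth functions of Kane's comparison between a Gaussian polynomial and its derivatives \cite{Kane,KeM}.

\section{Main results}

\begin{assumption}\label{a:basic}
The activation $\sigma$ is smooth and $\|\sigma^{(r)}\|_\infty\leq\fC$ for $1\leq r\leq p+1$. The data satisfy $\|x_\al\|\leq\fC$, $\|y\|^2\leq\fC n$ and $n\leq m^\fC$.
\end{assumption}

In \cite{HY} it is assumed in addition that any $2p+1$ inputs are quantitatively linearly independent. Here the geometry of the data enters only through
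\begin{equation}\label{e:Lambda}
\Lambda=1+\max_{0\leq\ell\leq H}\bE\|X^{(\ell)}(\theta_0)\|^2,\qquad T_*=\sqrt{\frac{mn}{\Lambda}}.
\end{equation}
By Lemma \ref{l:init}, we always have $\Lambda\lesssim n$, and $\Lambda\lesssim1+\|X^{(0)}\|^2$ if $\sigma$ is odd and $n\leq m$. A typical sample from the unit sphere has $\|X^{(0)}\|^2\lesssim1+n/d$, in which case the latter bound gives $T_*\gtrsim\sqrt{m\min\{n,d\}}$.

\begin{theorem}\label{t:prior}
Under Assumption \ref{a:basic} there are constants $\fC,\fC'$ such that, with high probability, for all $2\leq r\leq p+1$ and $0\leq t\leq T_*/(\ln m)^{\fC'}$,
\begin{equation}\label{e:prior}
\|K_t^{(r)}\|_\infty\leq\frac{(\ln m)^\fC}{m^{r/2-1}},\qquad
\|K_t^{(r)}-\bE K_0^{(r)}\|_\infty\leq\frac{(\ln m)^\fC\sqrt{1+t}}{m^{(r-1)/2}}.
\end{equation}
Moreover $\bE K_0^{(r)}=0$ for odd $r$.
\end{theorem}

Taking $r=3$ and using \eqref{e:NTH}, we get $\|\del_tK_t^{(2)}\|_\infty\leq(\ln m)^\fC\sqrt{1+t}/m$ in the same range. The corresponding bound in \cite{HY} has $1+t$ in place of $\sqrt{1+t}$.

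For the truncated hierarchy, put $\omega_2=0$ and $\omega_p=3/(4p+2)$ for $p\geq3$.

\begin{theorem}\label{t:trunc}
Under Assumption \ref{a:basic} there are constants $\fC,\fC'$ such that the following holds with high probability. For $0\leq t\leq T_*m^{-\omega_p}/(\ln m)^{\fC'}$ the solution of \eqref{e:trunc} exists, and
\begin{align}
\frac{\|f(t)-\tilde f(t)\|}{\sqrt n}&\leq(\ln m)^\fC\,\frac{\Lambda t}{n}\Big(\frac t{T_*}\Big)^{p-1},\label{e:ferr}\\
\|K_t^{(2)}-\tilde K_t^{(2)}\|_\infty&\leq(\ln m)^\fC\Big(\frac t{T_*}\Big)^{p-1}\Big(1+\frac t{T_*}\sqrt{\frac{\Lambda t}n}\Big).\label{e:Kerr}
\end{align}
If $p$ is even, the two left sides are also bounded, respectively, by
\begin{equation}\label{e:even}
(\ln m)^\fC\frac{\sqrt{1+t}\;t^p}{m^{p/2}}\qquad\text{and}\qquad(\ln m)^\fC\frac{\sqrt{1+t}\;t^{p-1}}{m^{p/2}}\Big(1+\sqrt{\frac{t^3}m}\Big).
\end{equation}
\end{theorem}

If training ends before these times, the estimates hold forever.

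\begin{corollary}\label{c:all}
Under Assumption \ref{a:basic} there is a constant $\fC'$ with the following property. Let $\la>0$ be deterministic. With high probability, if $\la_{\min}(K_0^{(2)})\geq\la$, then:
\begin{enumerate}[{\rm(i)}]
\item If $m\geq(\ln m)^{\fC'}n\Lambda/\la^2$, then $\|u_t\|^2\leq e^{-\la t/(2n)}\|u_0\|^2$ and \eqref{e:prior} hold for all $t\geq0$.
\item If $m^{1-2\omega_p}\geq(\ln m)^{\fC'}n\Lambda/\la^2$, then the conclusions of Theorem \ref{t:trunc} hold for all $t\geq0$.
\end{enumerate}
In both cases $t$ may be replaced by $\min\{t,n/\la\}$ in the upper bounds \eqref{e:prior}--\eqref{e:even}.
\end{corollary}

In particular, in case (ii),
\begin{equation*}
\sup_{t\geq0}\frac{\|f(t)-\tilde f(t)\|}{\sqrt n}\leq(\ln m)^\fC\,\frac\Lambda\la\Big(\frac{n\Lambda}{\la^2m}\Big)^{(p-1)/2}.
\end{equation*}
If $m\geq(n\Lambda/\la^2)^{1+\epsilon}$, this is below any prescribed inverse power of $m$ once $p$ is large enough.

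The truncation theorem of \cite{HY} takes $p$ even and requires $t\ll\sqrt{\la m/n}$, which forces $\min\{t,n/\la\}\ll m^{1/3}$. Since $T_*m^{-\omega_p}\gtrsim m^{1/3}$ for every even $p$, Theorem \ref{t:trunc} and Corollary \ref{c:all} cover that whole range, up to logarithms. The bound there for the left side of \eqref{e:ferr} is $(1+t)t^{p-1}\min\{t,n/\la\}/m^{p/2}$, and \eqref{e:even} improves it by a factor of at least $\sqrt{1+t}$, again up to logarithms.

\begin{remark}\label{r:sharp}\rm
The scale $T_*$ cannot be enlarged in general. Take $H=1$, $\sigma(z)=z$, $y=0$, and $n=m$ orthonormal inputs, so that $\Lambda\asymp1$. A direct computation gives
\[
\del_tK_t^{(2)}=-\frac2{nm}\big(f(t)f(t)^\top+\|f(t)\|^2I\big).
\]
With high probability $\|f(0)\|^2\asymp n$ and $\|K_t^{(2)}\|\leq\|K_0^{(2)}\|\lesssim1$, so $\|f(t)\|^2\asymp n$ for $t\leq n$. At time $n\asymp T_*$ every diagonal entry of the NTK has dropped by a constant. Hence \eqref{e:Kerr} with $p=2$ is false if $T_*$ is replaced by $m^\epsilon T_*$.
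\end{remark}

When $\Lambda\asymp n$, as for the sigmoid, Corollary \ref{c:all} asks for quadratic width. For convergence alone, nearly linear width suffices whatever the size of $\Lambda$.

\begin{assumption}\label{a:sep}
Each derivative of $\sigma$ of positive order is bounded, $\|x_\al\|\geq\fc$, and one of the following holds.
\begin{enumerate}[{\rm(a)}]
\item The activation is $\tanh$, the sigmoid, or a softplus $\ln(1+e^{sz})/s$ with fixed $s>0$. Every matrix formed by at most four inputs with distinct indices has smallest singular value at least $\fc$.
\item The activation is not affine, and $|\langle x_\al,x_\beta\rangle|\leq n^{-\fc}$ for $\al\neq\beta$.
\end{enumerate}
\end{assumption}

The data condition in (a) follows from \cite[Assumption 2.2]{HY}. A typical sample from the unit sphere satisfies it as soon as $d\geq\fC\ln n$.

\begin{theorem}\label{t:linear}
Suppose that Assumptions \ref{a:basic} and \ref{a:sep} hold, and fix $0<\epsilon<1$. If $n$ is large enough and $m\geq n^{1+\epsilon}$, then with high probability, for all $t\geq0$,
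\[
\la_{\min}(K_t^{(2)})\geq n^{-\epsilon},\qquad\|u_t\|^2\leq e^{-2t/n^{1+\epsilon}}\|u_0\|^2.
\]
\end{theorem}

For $H=1$ the exponent $1$ is optimal. Indeed, fitting generic labels requires $m(d+1)\geq n$, and $d\asymp\ln n$ is allowed.

\section{Technique overview}

The kernels are built from inner products of vectors indexed by the neurons of a layer. As in \cite{HY}, the task is to bound the largest entry of these vectors along training. We do this without expanding in time. Up to time $T_*$, the map $\theta_0\mapsto\theta_t$ is Lipschitz on the set where the backpropagated vectors have had small entries. Each entry at time $t$ therefore concentrates around its mean. Relabeling the neurons shows that all these means coincide, so a bound on the Euclidean norm forces them to be small. This returns the bound on the entries, and the argument continues in time.

Bounding each sum over $\beta$ in \eqref{e:NTH} term by term would only give the scale $\sqrt m$. We keep these sums intact and regard the normalized residual as a random weight, which is again Lipschitz in $\theta_0$ and invariant under relabeling. Every contraction with the residual then gains a factor $\sqrt{\Lambda/n}$. These two steps are in Appendix \ref{s:prior}, after the preliminaries of Appendix \ref{s:init}.

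The truncated NTH is not a gradient flow, and a direct comparison with \eqref{e:NTH} loses the dissipation. In Appendix \ref{s:trunc} we drive a second copy of the network by the residual of the truncated system. This copy follows a slightly perturbed gradient flow, and an energy estimate compares it with $\theta_t$ without any eigenvalue bound.

Theorem \ref{t:linear} is proved in Appendix \ref{s:linear}, without showing that the NTK is nearly constant. For each unit vector $v$, we show that $|\sum_\beta v_\beta\sigma(\langle\zeta,x_\beta\rangle)|\geq n^{-o(1)}$ on a ball of radius $n^{-o(1)}$ around each of a fraction $n^{-o(1)}$ of the rows $\zeta$ of $W_0^{(1)}$. Moving these rows out of their balls takes a squared distance $mn^{-o(1)}$, whereas training uses only $n^{1+o(1)}$.

\section{Discussion and future directions}

We have shown that the NTH is an expansion in $t/T_*$, and that it describes the whole of training when $m$ is somewhat larger than $n\Lambda/\la^2$. Three questions remain open.

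First, we obtain the hierarchy at nearly linear width only when $\Lambda=n^{o(1)}$. For larger $\Lambda$, Theorem \ref{t:linear} gives convergence at that width but says nothing about \eqref{e:trunc}. Second, we do not claim that the exponent $\omega_p$ is optimal, or that $T_*$ is the right scale for every data set. Third, the parameter count leaves room for widths near $\sqrt n$ when $H\geq2$. We do not know whether the standard initialization can be trained there.

\appendix

\section{Initial Estimates}\label{s:init}

For a family of random variables $Y$ and a deterministic $A>0$, we write $Y\prec A$ if $\|Y\|_{L^q}\leq(q\ln m)^\fC A$ for all $q\geq2$, with one constant for the whole family. By H\"older's inequality this relation respects sums and products of boundedly many terms. It also respects maxima of $m^\fC$ terms, as one sees by passing to the exponent $q+\ln m$. Markov's inequality with $q=(\ln m)^3$ shows that
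\begin{equation}\label{e:tail}
Y\prec A\quad\Longrightarrow\quad\bP\big(|Y|>(\ln m)^\fC A\big)\leq e^{-(\ln m)^3}.
\end{equation}
We use the Gaussian Poincar\'e inequality in the following form \cite{Pis}. If $F$ is an integrable, locally Lipschitz function of a standard Gaussian vector of any dimension, then
\begin{equation}\label{e:poincare}
\|F-\bE F\|_{L^q}\leq\fC\sqrt q\,\big\|\,\|\nabla F\|\,\big\|_{L^q},\qquad q\geq2.
\end{equation}

The backpropagated vectors are
\begin{equation}\label{e:back}
b_\beta^{(H)}=a,\qquad\delta_\beta^{(\ell)}=\sigma'(z_\beta^{(\ell)})\odot b_\beta^{(\ell)},\qquad b_\beta^{(\ell-1)}=\frac{(W^{(\ell)})^\top}{\sqrt m}\delta_\beta^{(\ell)}\quad(\ell\geq2).
\end{equation}
In terms of them,
\begin{equation}\label{e:grad}
\nabla_{W^{(\ell)}}f_\beta=\frac1{\sqrt m}\delta_\beta^{(\ell)}(x_\beta^{(\ell-1)})^\top,\qquad\nabla_af_\beta=x_\beta^{(H)}.
\end{equation}
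To estimate $J^\top w$ we use that, for matrices $S,V$ with columns $s_\beta,v_\beta$,
\begin{equation}\label{e:KR}
\Big\|\sum_\beta w_\beta s_\beta v_\beta^\top\Big\|_\rF\leq\|S\diag(w)\|_\rF\|V\|\leq\|w\|\max_\beta\|s_\beta\|\,\|V\|.
\end{equation}
For $M\geq2$, let $\cF_M$ be the set of $\theta$ such that $\|W^{(\ell)}\|\leq M\sqrt m$ for $\ell\geq2$ and, for all $\beta$ and $\ell$,
\[
\|a\|,\ \|z_\beta^{(\ell)}\|\leq M\sqrt m,\qquad\|x_\beta^{(\ell)}\|\leq M,\qquad\|X^{(\ell)}\|\leq M\sqrt\Lambda.
\]
Let $\cG_M$ be the subset of $\cF_M$ on which also $\|b_\beta^{(\ell)}\|_\infty\leq M$ for all $\beta$ and $\ell$.

\begin{lemma}\label{l:pert}
Let $\theta\in\cF_M$ and $\rho=\|\bar\theta-\theta\|\leq3\sqrt m$. Then $\bar\theta\in\cF_{M^\fC}$. If $\theta\in\cG_M$, then moreover
\[
\|\delta_\beta^{(\ell)}(\bar\theta)-\delta_\beta^{(\ell)}(\theta)\|\leq M^\fC\rho,\qquad\|J(\bar\theta)-J(\theta)\|\leq M^\fC\sqrt{\Lambda/m}\,\rho,\qquad\|J(\bar\theta)\|\leq M^\fC\sqrt\Lambda.
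\]
\end{lemma}

\begin{proof}
Bars denote values at $\bar\theta$. We have
\begin{equation}\label{e:fwd}
\bar Z^{(\ell)}-Z^{(\ell)}=(\bar W^{(\ell)}-W^{(\ell)})X^{(\ell-1)}+\bar W^{(\ell)}(\bar X^{(\ell-1)}-X^{(\ell-1)}).
\end{equation}
The last term vanishes for $\ell=1$, and $\|\bar W^{(\ell)}\|\leq(M+3)\sqrt m$ otherwise. Since $\sigma$ is Lipschitz, induction on $\ell$, once for a single column and once for the whole matrix, gives
\[
\|\bar z_\beta^{(\ell)}-z_\beta^{(\ell)}\|+\sqrt m\|\bar x_\beta^{(\ell)}-x_\beta^{(\ell)}\|\leq M^\fC\rho,\qquad\|\bar X^{(\ell)}-X^{(\ell)}\|_\rF\leq M^\fC\sqrt{\Lambda/m}\,\rho.
\]
This proves the first claim. Next, omitting $\beta$,
\begin{align*}
\bar\delta^{(\ell)}-\delta^{(\ell)}&=(\sigma'(\bar z^{(\ell)})-\sigma'(z^{(\ell)}))\odot b^{(\ell)}+\sigma'(\bar z^{(\ell)})\odot(\bar b^{(\ell)}-b^{(\ell)}),\\
\sqrt m(\bar b^{(\ell-1)}-b^{(\ell-1)})&=(\bar W^{(\ell)}-W^{(\ell)})^\top\delta^{(\ell)}+(\bar W^{(\ell)})^\top(\bar\delta^{(\ell)}-\delta^{(\ell)}).
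\end{align*}
Downward induction with $\|b^{(\ell)}\|_\infty\leq M$ gives the bound on $\bar\delta-\delta$, and hence $\|\bar\delta^{(\ell)}\|\leq M^\fC\sqrt m$. The bounds on $J$ follow from \eqref{e:grad} and \eqref{e:KR}, on writing $\bar\delta\bar x^\top-\delta x^\top=(\bar\delta-\delta)x^\top+\bar\delta(\bar x-x)^\top$.
\end{proof}

\begin{lemma}\label{l:init}
We have $\Lambda\lesssim n$ and $\|u_0\|\prec\sqrt n$, and the least $M\geq2$ with $\theta_0\in\cF_M$ satisfies $M\prec1$. If $\sigma$ is odd and $n\leq m$, then $\Lambda\lesssim1+\|X^{(0)}\|^2$.
\end{lemma}

\begin{proof}
Given the earlier layers, $z_\beta^{(\ell)}$ is $\|x_\beta^{(\ell-1)}\|$ times a standard Gaussian vector, and $f_\beta$ is $\|x_\beta^{(H)}\|$ times a standard Gaussian. As $|\sigma(z)|\lesssim1+|z|$, induction gives $\bE\|x_\beta^{(\ell)}\|^2\lesssim1$, $\|x_\beta^{(\ell)}\|\prec1$, $\|z_\beta^{(\ell)}\|\prec\sqrt m$ and $f_\beta\prec1$. Thus $\Lambda\lesssim n$ and $\|u_0\|\prec\sqrt n$. The bounds $\|a\|,\|W^{(\ell)}\|\prec\sqrt m$ for $\ell\geq2$ are standard. If $\|X^{(k)}\|\prec\sqrt\Lambda$ for $k<\ell$, the infinitesimal form of \eqref{e:fwd} shows that the gradient of $\theta_0\mapsto\|X^{(\ell)}\|$ has norm $\prec\sqrt{\Lambda/m}$. The mean of this function is at most $\sqrt\Lambda$, so \eqref{e:poincare} gives $\|X^{(\ell)}\|\prec\sqrt\Lambda$.

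Let $\sigma$ be odd and condition on $X=X^{(\ell-1)}$. For unit vectors $s\in\bR^m$ and $v\in\bR^n$, the variable $s^\top\sigma(W^{(\ell)}X)v$ is centered and $\fC\|X\|$-Lipschitz in $W^{(\ell)}$. Gaussian concentration and a union bound over $1/4$-nets of the two spheres give $\bE\|\sigma(W^{(\ell)}X)\|^2\lesssim(m+n)\|X\|^2$. Divide by $m$ and iterate.
\end{proof}

We also recall the standard path length argument, see for example \cite{OS0}.

\begin{lemma}\label{l:path}
Suppose that $\la_{\min}(K^{(2)})\geq\mu>0$ on a ball around $\theta_0$ of radius larger than $\|u_0\|/\sqrt\mu$. Then the flow stays in this ball, $\|u_t\|\leq e^{-\mu t/n}\|u_0\|$, and $\int_t^\infty\|\del_s\theta_s\|\rd s\leq\|u_t\|/\sqrt\mu$.
\end{lemma}

\begin{proof}
Inside the ball, while $u_t\neq0$, the quantity $-\del_t\|u_t\|=\|J^\top u_t\|^2/(n\|u_t\|)$ is at least $\sqrt\mu\|\del_t\theta_t\|$ and at least $\mu\|u_t\|/n$. Integrate both inequalities.
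\end{proof}

\section{A Priori Estimates}\label{s:prior}

In this section we prove Theorem \ref{t:prior}, together with the bounds on contracted kernels needed for Theorem \ref{t:trunc}. The group $S_m^H$ acts on the parameter space by relabeling the neurons of each hidden layer. This action is orthogonal and preserves $f$, so it preserves the law of $\theta_0$ and commutes with the flow. The words invariant and equivariant refer to this group.

An \emph{admissible map} is an equivariant, $5$-Lipschitz map $\Phi$ of the parameter space with $\|\Phi(\theta_0)-\theta_0\|\leq\sqrt m$ everywhere. An \emph{admissible weight} is a function $w(\theta_0)\in\bR^n$ of one of two kinds:
\begin{enumerate}[(1)]
\item a constant function $e_\beta$;
\item an invariant, $n^{-1/2}$-Lipschitz function with $\|w\|\leq\Lambda^{-1/2}$.
\end{enumerate}
A weight of the second kind is $1$-Lipschitz as a map into $(\bR^n,\|\cdot\|_1)$. For a function $Y(\theta;w_1,\dots,w_k)\geq0$ we write $Y\lhd A$ if
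\[
\sup_{\|\theta-\Phi(\theta_0)\|\leq1}Y\big(\theta;w_1(\theta_0),\dots,w_k(\theta_0)\big)\prec A
\]
uniformly over all admissible maps and weights. By Lemmas \ref{l:pert} and \ref{l:init},
\begin{equation}\label{e:basic}
\min\{M\geq2:\theta\in\cF_M\}\lhd1.
\end{equation}

A \emph{form} is a smooth function $v(\theta;w_1,\dots,w_k)$, with $0\leq k\leq p$, that is equivariant in $\theta$ and linear in each variable $w_j\in\bR^n$. It takes values either in the parameter space or in the space $\bR^m$ of a hidden layer. We write $D$ for the derivative in $\theta$ with the $w_j$ held fixed, and $D_g$ for the derivative in the direction $g$. Bounds on $D_g$ always include a supremum over unit vectors $g$. A form is \emph{tame} if
\[
\|v\|\lhd\sqrt m,\qquad\|Dv\|\lhd1.
\]

\begin{lemma}\label{l:deloc}
A tame form with values in a hidden layer satisfies $\|v\|_\infty\lhd1$.
\end{lemma}

\begin{proof}
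Let $F_i=v_i(\Phi(\theta_0);w_1(\theta_0),\dots,w_k(\theta_0))$. By equivariance, $F_1,\dots,F_m$ have the same law. Hence $|\bE F_i|^2\leq m^{-1}\bE\sum_jF_j^2\leq(\ln m)^\fC$. The function $F_i$ is locally Lipschitz, and by linearity in the weights, almost everywhere
\[
\|\nabla F_i\|\leq5\|Dv\|+\sum_j\max_\beta\big|v_i(\Phi;w_1,\dots,w_{j-1},e_\beta,w_{j+1},\dots,w_k)\big|,
\]
where the sum is over those $j$ for which $w_j$ is of the second kind. Each term of the sum involves one fewer weight of that kind. Induction on their number and \eqref{e:poincare} give $F_i\prec1$. Take the maximum over $i$, and use $\|Dv\|\lhd1$ to pass to the unit ball around $\Phi(\theta_0)$.
\end{proof}

Whenever forms are multiplied below, their sets of weight variables are disjoint, with at most $p$ variables in total. For a tame form $h$ with values in the parameter space, denote its blocks by $h^{(1)},\dots,h^{(H)},h^a$. We have four rules.
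\begin{enumerate}[(R1)]
\item The forms $a$, $h^a$, $W^{(1)}x_\beta$ and $h^{(1)}x_\beta$ are tame. This follows from \eqref{e:basic} and the definition.
\item If $v$ is tame and $U$ is $W^{(\ell)}$, $h^{(\ell)}$ or the transpose of one of them, with $\ell\geq2$ and matching layers, then $Uv/\sqrt m$ is tame. This follows from the product rule, since $\|U\|\lhd\sqrt m$ and $\|D_gU\|_\rF\lhd1$.
\item If $z$ is tame and has no weight variables, then $\sigma^{(s)}(z)$ is tame for $0\leq s\leq p$, since $\sigma^{(s)}$ is Lipschitz.
\item If $v,v'$ are tame with values in the same layer, then $v\odot v'$ is tame. This follows from Lemma \ref{l:deloc}, since $\|v\odot v'\|\leq\|v\|_\infty\|v'\|$ and $\|D(v\odot v')\|\leq\|v\|_\infty\|Dv'\|+\|v'\|_\infty\|Dv\|$.
\end{enumerate}
In particular $b_\beta^{(\ell)}$ is tame, so Lemma \ref{l:deloc} improves \eqref{e:basic} to
\begin{equation}\label{e:good}
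\min\{M\geq2:\theta\in\cG_M\}\lhd1.
\end{equation}

\begin{proposition}\label{p:jac}
Let $0\leq k\leq p-1$ and let $h_1,\dots,h_k$ be tame forms with values in the parameter space. The matrix $A=D^kJ^\top[h_1,\dots,h_k]$ and its columns $A_\beta$ satisfy
\begin{equation}\label{e:jac}
\|A_\beta\|\lhd1,\qquad\|DA_\beta\|\lhd m^{-1/2},\qquad\|A\|\lhd\sqrt\Lambda,\qquad\|D_gA\|\lhd\sqrt{\Lambda/m}.
\end{equation}
Consequently, if $w$ is a new weight variable, the form $\sqrt m\,Aw$ is tame.
\end{proposition}

\begin{proof}
For $I\subset\{1,\dots,k\}$ and a function $\phi$ of $\theta$, write $\del_I\phi=D^{|I|}\phi[h_i:i\in I]$. The operation $\del_I$ does not differentiate the $h_i$, while a subsequent $D$ does. The product and chain rules give
\begin{align}
\del_IZ^{(\ell)}&=W^{(\ell)}\del_IX^{(\ell-1)}+\sum_{i\in I}h_i^{(\ell)}\del_{I\setminus\{i\}}X^{(\ell-1)},\label{e:dZ}\\
\sqrt m\,\del_IX^{(\ell)}&=\sum_\pi\sigma^{(|\pi|)}(Z^{(\ell)})\odot\bigodot_{S\in\pi}\del_SZ^{(\ell)},\label{e:dX}
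\end{align}
where $\pi$ runs over the partitions of $I$, and $\del_IX^{(0)}=0$ for $I\neq\emptyset$. By (R1)--(R4) and induction on $\ell$, the columns $\del_Iz_\beta^{(\ell)}$ and $\sqrt m\,\del_Ix_\beta^{(\ell)}$ are tame for $\ell\geq1$. Differentiating \eqref{e:back} in the same way and inducting downward shows that $\del_Ib_\beta^{(\ell)}$ and $\del_I\delta_\beta^{(\ell)}$ are tame. Rule (R3) is used only with $s\leq k+1\leq p$. By \eqref{e:grad}, the blocks of $A_\beta$ are
\begin{equation}\label{e:blocks}
\frac1{\sqrt m}\sum_I(\del_I\delta_\beta^{(\ell)})(\del_{I^c}x_\beta^{(\ell-1)})^\top\qquad\text{and}\qquad\del_{\{1,\dots,k\}}x_\beta^{(H)}.
\end{equation}
The first two bounds in \eqref{e:jac} follow.

For the other two, we show by induction on $\ell$ that for every $I$,
\begin{equation}\label{e:family}
\|\del_IX^{(\ell)}\|\lhd\sqrt\Lambda,\qquad\|D_g\del_IX^{(\ell)}\|_\rF\lhd\sqrt{\Lambda/m}.
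\end{equation}
We show at the same time that the first bound holds in the Frobenius norm when $I\neq\emptyset$. All this is clear for $\ell=0$. Assume it for $\ell-1$. We have $\|h_i^{(\ell)}\|_\rF\lhd\sqrt m$ and $\|D_gh_i^{(\ell)}\|_\rF,\|D_gW^{(\ell)}\|_\rF\lhd1$. Also $\|W^{(\ell)}\|\lhd\sqrt m$ for $\ell\geq2$, while for $\ell=1$ the terms that would need this bound vanish. So \eqref{e:dZ} yields
\[
\|\del_IZ^{(\ell)}\|_\rF\lhd\sqrt{m\Lambda}\quad(I\neq\emptyset),\qquad\|D_g\del_IZ^{(\ell)}\|_\rF\lhd\sqrt\Lambda\quad(\text{all }I).
\]
By Lemma \ref{l:deloc}, $\|\del_SZ^{(\ell)}\|_\infty\lhd1$. In each term of \eqref{e:dX} with $I\neq\emptyset$, estimate one factor $\del_SZ^{(\ell)}$ in the Frobenius norm and the others entrywise. After applying $D_g$ to \eqref{e:dX}, for any $I$, estimate the differentiated factor in the Frobenius norm and the others entrywise. This gives everything except $\|X^{(\ell)}\|\lhd\sqrt\Lambda$, which is part of \eqref{e:basic}. The induction is complete.

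Now apply \eqref{e:KR} and \eqref{e:family} to \eqref{e:blocks} and to its derivative. This gives the last two bounds in \eqref{e:jac}. Finally, $\sqrt m\,Aw$ is equivariant because $f$ is invariant. It is tame by the first two bounds when $w=e_\beta$, and by the last two when $\|w\|\leq\Lambda^{-1/2}$.
\end{proof}

For $1\leq k\leq p$, define the contracted kernel $Q_k(\theta;w_1,\dots,w_k)\in\bR^n$ by
\[
Q_{k,\al}=m^{k/2}\sum_{\beta_1,\dots,\beta_k}K^{(k+1)}(x_\al,x_{\beta_1},\dots,x_{\beta_k})\,w_{1,\beta_1}\cdots w_{k,\beta_k}.
\]

\begin{proposition}\label{p:Q}
For $1\leq k\leq p$ we have $\|Q_k\|_\infty\lhd\sqrt m$, $\|Q_k\|\lhd\sqrt{m\Lambda}$ and $\max_\al\|DQ_{k,\al}\|\lhd1$.
\end{proposition}

\begin{proof}
Let $V_w$ denote differentiation along the vector field $\sqrt m\,J^\top w$, so that $Q_k=V_{w_k}\cdots V_{w_1}f$. Define \emph{tree fields} recursively as the forms $\sqrt m\,D^jJ^\top[h_1,\dots,h_j]w$, where $j\geq0$, the $h_i$ are tree fields, and no weight variable is repeated. By Proposition \ref{p:jac} and induction, tree fields with at most $p$ variables are tame. Applied to a tree field, $V_w$ either falls on $D^jJ^\top$, which adds the argument $\sqrt m\,J^\top w$, or falls on one of the $h_i$. It therefore produces a sum of tree fields. For the same reason, $Q_k$ is a sum of boundedly many terms
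\[
D^jf[h_1,\dots,h_j]=\big(D^{j-1}J^\top[h_1,\dots,h_{j-1}]\big)^\top h_j,\qquad1\leq j\leq k,
\]
with tree fields $h_i$. The claims follow from \eqref{e:jac} and the tameness of $h_j$.
\end{proof}

It remains to show that the flow and its residual agree, with high probability, with admissible maps and weights.

\begin{proposition}\label{p:flow}
There are $B=(\ln m)^\fC$ and $T=T_*/(\ln m)^{\fC'}$ such that the following holds with high probability.
\begin{enumerate}[{\rm(i)}]
\item We have $\|u_0\|\leq B\sqrt n$. If $t\leq T$ and $\|\theta-\theta_t\|\leq3\sqrt m$, then $\|J(\theta)-J(\theta_t)\|\leq B\sqrt{\Lambda/m}\,\|\theta-\theta_t\|$.
\item Let $\cU$ be the set of points within distance $1/2$ of $\{\theta_t:t\leq T\}$. Let $\cW$ be the set of vectors $e$ and $e+u_t/\sqrt{n\Lambda}$ with $\|e\|_1\leq1$ and $t\leq T$. For $1\leq k\leq p$, $\theta\in\cU$ and $w_1,\dots,w_k\in\cW$,
\begin{equation}\label{e:Q}
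\|Q_k\|_\infty\leq B\sqrt m,\qquad\|Q_k\|\leq B\sqrt{m\Lambda},\qquad\max_\al\|DQ_{k,\al}\|\leq B.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{e:good}, Lemma \ref{l:init} and \eqref{e:tail}, there is $M=(\ln m)^\fC$ with the following property. For each admissible $\Phi$, outside an event of probability $e^{-(\ln m)^3}$, we have $\|u_0\|\leq M\sqrt n$ and the unit ball around $\Phi(\theta_0)$ lies in $\cG_M$. We fix $M$ first and then take $\fC'$ large. Choose a grid $0=t_0<\dots<t_N=T$ of mesh at most $1/m$, with $N\leq m^\fC$, and define the invariant sets
\[
\Omega_j=\{\theta_0:\ \|u_0\|\leq M\sqrt n\text{ and }\theta_t\in\cG_M\text{ for all }t\leq t_j\}.
\]
Taking $\Phi$ to be the identity gives $\bP(\Omega_0^c)\leq e^{-(\ln m)^3}$. If $\theta_0\in\Omega_0$ and $\theta_t\in\cG_M$, then Lemma \ref{l:pert} and \eqref{e:energy} give
\begin{equation}\label{e:speed}
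\|\del_t\theta_t\|\leq M^\fC\sqrt{\Lambda/n}=M^\fC\sqrt m/T_*.
\end{equation}
Hence $\|\theta_t-\theta_0\|\leq\sqrt m$ on $\Omega_j$ for $t\leq t_j$.

\emph{Step 1: the flow is Lipschitz on $\Omega_j$.} For $\theta_0,\bar\theta_0\in\Omega_j$ and $t\leq t_j$ we claim that
\begin{equation}\label{e:lip}
\|\bar\theta_t-\theta_t\|\leq3\|\bar\theta_0-\theta_0\|,\qquad\|\bar u_t-u_t\|\leq M^\fC\sqrt\Lambda\,\|\bar\theta_0-\theta_0\|.
\end{equation}
If $\|\bar\theta_0-\theta_0\|\geq\sqrt m$, this follows from the displacement bound and from $\|f\|\leq\|X^{(H)}\|\|a\|\leq M^2\sqrt{m\Lambda}$ on $\cG_M$. Otherwise $h=\bar\theta_t-\theta_t$ has norm at most $3\sqrt m$. Apply Lemma \ref{l:pert} at either end of the segment from $\theta_t$ to $\bar\theta_t$ and integrate along it. This shows that both $J(\theta_t)h$ and $J(\bar\theta_t)h$ are within $M^\fC\sqrt{\Lambda/m}\|h\|^2$ of $\bar u_t-u_t$. Therefore
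\[
\frac12\del_t\|h\|^2=-\frac{\langle\bar u_t,J(\bar\theta_t)h\rangle-\langle u_t,J(\theta_t)h\rangle}{n}\leq-\frac{\|\bar u_t-u_t\|^2}n+\frac{M^\fC}{T_*}\|h\|^2.
\]
As $M^\fC T/T_*\leq1$, Gr\"onwall's inequality gives the first bound in \eqref{e:lip}. The second follows from the bound on $\|J\|$ along the segment.

\emph{Step 2: extension.} By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Extend the $4$-Lipschitz map $\theta_0\mapsto\theta_{t_j}-\theta_0$ from $\Omega_j$ to a map $\Psi$. Average $\pi^{-1}\Psi(\pi\,\cdot)$ over $\pi\in S_m^H$, project the result onto the ball of radius $\sqrt m$ around the origin, and add the identity. We obtain an admissible map $\Phi_j$ with $\Phi_j(\theta_0)=\theta_{t_j}$ on $\Omega_j$.

If $\theta_0\in\Omega_j$ and the unit ball around $\Phi_j(\theta_0)$ lies in $\cG_M$, then by \eqref{e:speed} and $\Lambda\lesssim n$ the flow cannot leave that ball in time $1/m$. So $\bP(\Omega_j\setminus\Omega_{j+1})\leq e^{-(\ln m)^3}$, and $\bP(\Omega_N^c)\leq(N+1)e^{-(\ln m)^3}$. Part (i) holds on $\Omega_N$ by Lemma \ref{l:pert}.

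\emph{Step 3: the weights.} By \eqref{e:lip} and the same extension procedure, $u_{t_j}/(M^\fC\sqrt{n\Lambda})$ agrees on $\Omega_N$ with an admissible weight $w^j$. Apply Proposition \ref{p:Q} and \eqref{e:tail} to every map $\Phi_j$ and every tuple of weights from $\{w^0,\dots,w^N,e_1,\dots,e_n\}$. There are at most $m^\fC$ choices. On $\Omega_N$, for $t_j\leq t\leq t_{j+1}$, we have $\|\theta_t-\theta_{t_j}\|\leq M^\fC/m\leq1/2$ and
\[
\frac{\|u_t-u_{t_j}\|_1}{\sqrt{n\Lambda}}\leq\frac{\|u_t-u_{t_j}\|}{\sqrt\Lambda}\leq\frac{M^\fC}m\leq1.
\]
Thus $\cU$ is covered by the unit balls around the points $\Phi_j(\theta_0)$. Each element of $\cW$ is a linear combination of the chosen weights whose coefficients have absolute sum at most $M^\fC+2$. Part (ii) follows by multilinearity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:prior}]
Take $k=r-1$ and basis vectors as weights in \eqref{e:Q}. This gives the first bound in \eqref{e:prior}, and also
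\begin{equation}\label{e:gradK}
\|\nabla_\theta K^{(r)}(x_{\al_1},\dots,x_{\al_r})\|\leq Bm^{-(r-1)/2}\qquad\text{on }\cU.
\end{equation}
By \eqref{e:energy}, $\|K_t^{(r)}-K_0^{(r)}\|_\infty\leq B^2\sqrt t\,m^{-(r-1)/2}$. Proposition \ref{p:Q} with the identity map, together with \eqref{e:poincare}, gives $\|K_0^{(r)}-\bE K_0^{(r)}\|_\infty\prec m^{-(r-1)/2}$. This proves the second bound. The last claim is the parity observation of \cite{HY}: the orthogonal map $a\mapsto-a$ changes the sign of $f$, so it multiplies $K^{(r)}$ by $(-1)^r$.
\end{proof}

\section{Proof of Theorem \ref{t:trunc} and Corollary \ref{c:all}}\label{s:trunc}

We work on the events of Proposition \ref{p:flow} and Theorem \ref{t:prior}. Their proofs show that both hold outside an event of probability $m^\fC e^{-(\ln m)^3}$. The number $B$ is now fixed, and $\fC'$ is increased as needed.

\begin{proof}[Proof of Theorem \ref{t:trunc}]
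First let $p\geq3$, and write $\ve=t/T_*$. We have $p\,\omega_p\geq1/2$, $(p+1/2)\omega_p=3/4$ and $\Lambda t/n\lesssim\ve\sqrt m$. So in the stated range of $t$, for large $\fC'$,
\begin{equation}\label{e:small}
B^2\ve\leq\frac18,\qquad B\sqrt m\,\ve^p\big(1+\sqrt{\Lambda t/n}\big)\leq\frac1{16}.
\end{equation}
Let $\tilde u_t=\tilde f(t)-y$, and define an auxiliary path by
\[
\del_t\hat\theta_t=-\frac1nJ(\hat\theta_t)^\top\tilde u_t,\qquad\hat\theta_0=\theta_0.
\]
Set $h_t=\hat\theta_t-\theta_t$ and $\Delta_t=\tilde u_t-u_t$. Consider the maximal initial interval, within the stated range, on which $\|h_t\|\leq1/2$ and $\|\Delta_t\|\leq\sqrt\Lambda$. The solution of \eqref{e:trunc} cannot blow up there, because its kernels are iterated integrals of the bounded function $\tilde u$. On this interval $\hat\theta_t\in\cU$ and $\tilde w_t:=\tilde u_t/\sqrt{n\Lambda}\in\cW$.

\emph{Step 1: the remainder.} Let $\cE_t^{(r)}=K^{(r)}(\hat\theta_t)-\tilde K_t^{(r)}$ for $2\leq r\leq p$, and $\cE_t^{(p+1)}=K^{(p+1)}(\hat\theta_t)$. For $2\leq r\leq p$ we have $\cE_0^{(r)}=0$ and $\del_t\cE_t^{(r)}=-n^{-1}\sum_\beta\cE_t^{(r+1)}(\cdot,x_\beta)\tilde u_{t,\beta}$. Since $\tilde u_t/n=\sqrt m\,\tilde w_t/T_*$, integrating $p-1$ times gives
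\begin{equation}\label{e:rem}
\cE_t^{(2)}w=\frac{(-1)^{p-1}}{\sqrt m\,T_*^{p-1}}\int_{0<t_p<\dots<t_2<t}Q_p(\hat\theta_{t_p};w,\tilde w_{t_2},\dots,\tilde w_{t_p})\,\rd t_p\cdots\rd t_2.
\end{equation}
Apply \eqref{e:Q} with $w=e_\beta$ and with $w=\tilde w_t$. We get
\begin{equation}\label{e:E}
\|\cE_t^{(2)}\|_\infty\leq B\ve^{p-1},\quad\|\cE_t^{(2)}\|_\rF\leq B\sqrt{n\Lambda}\,\ve^{p-1},\quad E_t:=\frac1n\int_0^t\|\cE_s^{(2)}\tilde u_s\|\rd s\leq B\sqrt{m\Lambda}\,\ve^p.
\end{equation}
If $p$ is even, \eqref{e:prior} and \eqref{e:gradK} give $\|\cE_t^{(p+1)}\|_\infty\leq(\ln m)^\fC\sqrt{1+t}\,m^{-p/2}$. Integrating this bound, with $\|\tilde u_t\|_1/n\leq2B$, gives also
\begin{equation}\label{e:Eeven}
\|\cE_t^{(2)}\|_\infty\leq(\ln m)^\fC\frac{\sqrt{1+t}\;t^{p-1}}{m^{p/2}},\qquad\frac{E_t}{\sqrt n}\leq(\ln m)^\fC\frac{\sqrt{1+t}\;t^p}{m^{p/2}}.
\end{equation}

\emph{Step 2: stability.} Write $\hat J=J(\hat\theta_t)$ and $G=\hat J-J(\theta_t)$. Since $\tilde K^{(2)}=\hat J\hat J^\top-\cE^{(2)}$,
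\[
-n\,\del_th=\hat J^\top\Delta+G^\top u,\qquad\del_t\Delta=\hat J\,\del_th+G\,\del_t\theta+\frac1n\cE^{(2)}\tilde u.
\]
By the first identity, $2\langle\Delta,\hat J\del_th\rangle\leq-n\|\del_th\|^2+\|G^\top u\|^2/n$. Hence
\begin{equation}\label{e:diss}
\del_t\|\Delta\|^2+n\|\del_th\|^2\leq\frac{\|G\|^2\|u\|^2}n+2\|\Delta\|\Big(\|G\|\|\del_t\theta\|+\frac{\|\cE^{(2)}\tilde u\|}n\Big).
\end{equation}
Fix $t$ and let $Y^2=\sup_{s\leq t}\big(\|\Delta_s\|^2+n\int_0^s\|\del_{s'}h\|^2\rd s'\big)$. For $s\leq t$, the Cauchy--Schwarz inequality gives $\|h_s\|\leq\sqrt{t/n}\,Y$, and Proposition \ref{p:flow}(i) then gives $\|G_s\|\leq B\sqrt t\,Y/T_*$. Integrating \eqref{e:diss} and using \eqref{e:energy}, we find
\[
Y^2\leq B^4\ve^2Y^2+2B^2\ve Y^2+2YE_t.
\]
By \eqref{e:small} this forces $Y\leq4E_t$, so
\begin{equation}\label{e:stab}
\|\Delta_t\|\leq4E_t,\qquad\|h_t\|\leq4\sqrt{t/n}\,E_t.
\end{equation}
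By \eqref{e:E} and \eqref{e:small}, the right sides are at most $\sqrt\Lambda/4$ and $1/4$. The maximal interval is therefore the whole stated range. Moreover \eqref{e:gradK} gives
\[
\|K_t^{(2)}-\tilde K_t^{(2)}\|_\infty\leq\|\cE_t^{(2)}\|_\infty+B\|h_t\|/\sqrt m.
\]
Inserting \eqref{e:E} here and in \eqref{e:stab} proves \eqref{e:ferr} and \eqref{e:Kerr}, because $\ve\sqrt{m\Lambda/n}=\Lambda t/n$. Inserting \eqref{e:Eeven} proves \eqref{e:even}.

For $p=2$ the system \eqref{e:trunc} is linear and no auxiliary path is needed. Formula \eqref{e:rem} holds for $\cE_t^{(2)}=K_t^{(2)}-K_0^{(2)}$ with $(\theta,u)$ in place of $(\hat\theta,\tilde u)$, and hence so do \eqref{e:E} and \eqref{e:Eeven}. Since $n\,\del_t\Delta=-K_0^{(2)}\Delta+\cE_t^{(2)}u_t$ and $K_0^{(2)}$ is positive semidefinite, $\|\Delta_t\|\leq E_t$. All the claims follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:all}]
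Let $\tau=n/\la$ and $T_1=\tau(\ln m)^2$. Since $(\tau/T_*)^2=n\Lambda/(\la^2m)$, the time $T_1$ is in the range of Theorem \ref{t:prior} in case (i), and in that of Theorem \ref{t:trunc} in case (ii). On $[\tau,T_1]$, replacing $t$ by $\tau$ costs only a power of $\ln m$. We have $m^{-1/2}\leq\la\leq K_0^{(2)}(x_1,x_1)\leq B$. In particular $1/B\leq\tau\leq Bn\Lambda/\la^2\leq m/B^2$, and all our upper bounds are at least $m^{-\fC}$ at $t=\tau$. It therefore suffices to prove the decay of $u_t$, and to show that the changes after time $T_1$ are \emph{negligible}, meaning smaller than every fixed inverse power of $m$.

On the ball of radius $3B\sqrt\tau\leq3\sqrt m$ around $\theta_0$, Proposition \ref{p:flow}(i) gives
\[
\|J-J(\theta_0)\|\leq3B^2\sqrt\la\,\tau/T_*\leq\sqrt\la/2.
\]
So $\la_{\min}(K^{(2)})\geq\la/4$ there. Lemma \ref{l:path} gives the decay of $u_t$ and the bound $\|\theta_t-\theta_0\|\leq2B\sqrt\tau$. It also shows that $u_t$ and $\theta_t-\theta_{T_1}$ are negligible for $t\geq T_1$. With \eqref{e:gradK} this proves (i).

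For (ii), we claim that $\la_{\min}(\tilde K_t^{(2)})\geq\la/8$ for $t\leq T_1$. (This matrix is symmetric, since every $K^{(r)}$ is symmetric in its first two arguments.) For $p=2$ the claim is trivial. For $p\geq3$, the point $\hat\theta_t$ lies in the ball above. With $\ve=T_1/T_*$ we have $\sqrt{n\Lambda}\leq\la\sqrt m\,\ve$, so \eqref{e:E} and \eqref{e:small} give $\|\cE_t^{(2)}\|\leq B\la\sqrt m\,\ve^p\leq\la/8$. This proves the claim, and it follows that $\tilde u_{T_1}$ is negligible.

The kernels $\tilde K_{T_1}^{(r)}$ are bounded by $m^\fC$, as one sees by integrating \eqref{e:trunc} from $r=p$ downward. After time $T_1$, as long as $\la_{\min}(\tilde K_t^{(2)})\geq\la/16$, the residual $\tilde u_t$ decays at rate $1/(16\tau)$, so $\int_{T_1}^t\|\tilde u_s\|\rd s$ is negligible. Integrating downward again shows that each $\tilde K_t^{(r)}-\tilde K_{T_1}^{(r)}$ is negligible. By continuity the solution and the eigenvalue bound persist for all times. This proves (ii).
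\end{proof}

\section{Proof of Theorem \ref{t:linear}}\label{s:linear}

Throughout this section $\kappa=n^{-\epsilon/20}$, the number $n$ is large, and constants may depend on $\epsilon$. Let $\zeta$ be a standard Gaussian vector in $\bR^d$. For a unit vector $v\in\bR^n$ put
\[
F_v(\zeta)=\sum_{\beta=1}^nv_\beta\,\sigma(\langle\zeta,x_\beta\rangle).
\]
All estimates are uniform in $v$.

\begin{lemma}\label{l:small}
We have $\bP(|F_v(\zeta)|\geq\kappa)\geq\kappa$.
\end{lemma}

\begin{proof}
We remove the low order Hermite components by an alternating sum. Let $\zeta'$ be an independent copy of $\zeta$. For an integer $k\geq1$ set
\[
\zeta_l=\zeta\cos\frac{\pi l}k+\zeta'\sin\frac{\pi l}k,\qquad\psi_\beta=\frac1{2k}\sum_{l=0}^{2k-1}(-1)^l\sigma(\langle\zeta_l,x_\beta\rangle).
\]
Let $\hat\sigma_j(s)$ be the coefficients of $z\mapsto\sigma(sz)$ in the orthonormal Hermite basis. The component of $\psi_\beta$ of Hermite degree $j$ has squared $L^2$ norm
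\begin{equation}\label{e:chaos}
\hat\sigma_j(\|x_\beta\|)^2\,\frac1{2k}\sum_{l=0}^{2k-1}(-1)^l\cos^j\frac{\pi l}k=\hat\sigma_j(\|x_\beta\|)^2\,\bP(S_j\equiv k\bmod2k).
\end{equation}
Here $S_j$ is a simple random walk, and we used $\cos^j\phi=\bE e^{\mathrm i\phi S_j}$. The right side vanishes for $j<k$.

Let $\gamma$ be the largest norm of the projection of a vector $x_\al/\|x_\al\|$ onto the span of at most three other inputs. We claim that $k\lesssim\ln n$ can be chosen so that
\begin{equation}\label{e:k}
\gamma^k\leq n^{-3},\qquad\nu:=\min_\beta\bE\psi_\beta^2\geq e^{-\fC(\ln n)^{2/3}}.
\end{equation}
In case (b) of Assumption \ref{a:sep} we have $\gamma\lesssim n^{-\fc}$, so any large constant $k$ satisfies the first condition. Since $\sigma$ is Lipschitz and not affine, its even part or its odd part is not a polynomial. Take $k$ of that parity. By \eqref{e:chaos}, $\bE\psi_\beta^2$ is a positive function of $\|x_\beta\|$. It is also continuous, so $\nu\gtrsim1$.

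In case (a) we have $\gamma\leq1-\fc$, and we take $k\asymp\ln n$. The formula $\tanh z=\int_0^\infty\sin(\omega z)/\sinh(\pi\omega/2)\,\rd\omega$ gives, for $\sigma=\tanh$ and odd $j$,
\[
|\hat\sigma_j(s)|=\int_0^\infty\frac{(s\omega)^je^{-s^2\omega^2/2}}{\sqrt{j!}\,\sinh(\pi\omega/2)}\,\rd\omega\geq e^{-\fC\sqrt j}\qquad(s\asymp1).
\]
The inequality follows by restricting to $\sqrt j\leq s\omega\leq\sqrt j+1$ and using Stirling's formula. The sigmoid equals $(1+\tanh(z/2))/2$ and obeys the same bound. The derivative of a softplus is a dilated sigmoid, so by Gaussian integration by parts a softplus obeys the bound for even $j\geq2$. Take $k$ and $j\asymp k^{4/3}$ of the appropriate parity. The binomial estimate $\bP(S_j=k)\geq e^{-k^2/j}/(j+1)$ and \eqref{e:chaos} give $\nu\geq e^{-\fC k^{2/3}}$. This proves \eqref{e:k}.

The variables $\psi_\beta$ have uniformly bounded moments of each fixed order. Condition on the projections of $\zeta,\zeta'$ onto the span of at most three inputs other than $x_\al$. By Mehler's formula, the conditional expectation keeps the Hermite components of $\psi_\al$ orthogonal and multiplies the norm of the component of degree $j$ by at most $\gamma^j$. So the conditional expectation of $\psi_\al$ has $L^2$ norm $\lesssim n^{-3}$. It follows that a product of two or four of the $\psi_\beta$ in which some index occurs exactly once has expectation $\lesssim n^{-3}$ in absolute value. For $\Sigma=\sum_\beta v_\beta\psi_\beta$, since $\|v\|_1\leq\sqrt n$, we obtain
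\[
\bE\Sigma^2\geq\nu-\fC n^{-2}\geq\nu/2,\qquad\bE\Sigma^4\lesssim1.
\]
The Paley--Zygmund inequality gives $\bP(|\Sigma|\geq\sqrt\nu/2)\gtrsim\nu^2$. But $\Sigma$ is the average of the $2k$ variables $(-1)^lF_v(\zeta_l)$, and each $\zeta_l$ has the law of $\zeta$. Hence $\bP(|F_v(\zeta)|\geq\sqrt\nu/2)\gtrsim\nu^2/k$. By \eqref{e:k} this proves the lemma.
\end{proof}

Call $\zeta$ \emph{good for $v$} if $\max_\beta|\langle\zeta,x_\beta\rangle|\leq\ln n$ and $|F_v|\geq\kappa/2$ on the whole ball of radius $\kappa^6$ around $\zeta$.

\begin{lemma}\label{l:robust}
The vector $\zeta$ is good for $v$ with probability at least $\kappa/2$.
\end{lemma}

\begin{proof}
Fix an integer $N$, depending only on $\epsilon$, with $\kappa^{N-1}\leq n^{-3}$. Let $\xi_1,\dots,\xi_N$ be independent copies of $\zeta$, and put $G_j=D^jF_v(\zeta)[\xi_1,\dots,\xi_j]$. We first show that
\begin{equation}\label{e:kane}
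\bP\big(|G_{j+1}|>\kappa^{-3}(|G_j|+1/n)\big)\lesssim\kappa^2,\qquad0\leq j<N.
\end{equation}
Let $\varphi(s)=D^jF_v(\zeta\cos s+\xi_{j+1}\sin s)[\xi_1,\dots,\xi_j]$. By rotation invariance, $(\varphi(s),\varphi'(s))$ has the law of $(G_j,G_{j+1})$ for every $s$. Outside an event of probability $1/n$, all inner products of $\zeta,\xi_1,\dots,\xi_N$ with the inputs are at most $\ln n$ in absolute value. In that case $\|\varphi^{(N)}\|_\infty\leq\fC\sqrt n(\ln n)^{2N}\leq n$.

Cut $[0,1]$ into at most $2/\kappa$ intervals of length at most $\kappa$. On each of them, a Taylor polynomial $P$ of degree less than $N$ satisfies $|\varphi-P|,|\varphi'-P'|\leq n^{-2}$. So $|\varphi'(s)|>\kappa^{-3}(|\varphi(s)|+1/n)$ implies $|P'(s)|>\kappa^{-3}|P(s)|$. Since $P'/P$ is the sum of $1/(s-z)$ over the complex roots $z$ of $P$, such an $s$ is within $N\kappa^3$ of a root. These $s$ have total measure at most $(2/\kappa)\cdot2N^2\kappa^3$. Fubini's theorem now gives \eqref{e:kane}.

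For a multilinear function $A$, let $\|A\|$ be its maximum on unit vectors. Fixing all arguments but the first at a maximizer shows that $\|A[\xi_1,\cdot]\|$ dominates the absolute value of a centered Gaussian of variance $\|A\|^2$. So $\|A[\xi_1,\cdot]\|\geq\kappa^2\|A\|$ with probability at least $1-\kappa^2$. Iterating this, conditionally on $\zeta$, gives
\begin{equation}\label{e:inj}
\bP\big(\|D^jF_v(\zeta)\|>\kappa^{-2j}|G_j|\big)\leq j\kappa^2.
\end{equation}

Combine Lemma \ref{l:small}, \eqref{e:kane} and \eqref{e:inj}, and note that $\kappa\geq1/n$. With probability at least $\kappa-\fC\kappa^2\geq\kappa/2$, we have $\max_\beta|\langle\zeta,x_\beta\rangle|\leq\ln n$ and
\[
|F_v(\zeta)|\geq\kappa,\qquad\|D^jF_v(\zeta)\|\leq(2\kappa^{-5})^j|F_v(\zeta)|\quad(1\leq j<N).
\]
Also $\|D^NF_v\|\lesssim\sqrt n$ everywhere. For $\|g\|\leq\kappa^6$, Taylor's formula then gives
\[
|F_v(\zeta+g)-F_v(\zeta)|\leq|F_v(\zeta)|\sum_{j=1}^{N-1}(2\kappa)^j+\fC\sqrt n\,\kappa^{6N}\leq\frac12|F_v(\zeta)|.\qedhere
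\]
\end{proof}

\begin{proposition}\label{p:first}
With probability at least $1-e^{-\kappa m/32}$, every $\theta$ with $\|\theta-\theta_0\|^2\leq\kappa^{13}m/8$ satisfies $\la_{\min}\big((X^{(1)})^\top X^{(1)}\big)\geq\kappa^3/128$.
\end{proposition}

\begin{proof}
Take a $1/n$-net of the unit sphere of $\bR^n$ with at most $(3n)^n$ points. By Lemma \ref{l:robust} and Chernoff's bound, for a fixed $v$ at least $\kappa m/4$ rows of $W_0^{(1)}$ are good, except with probability $e^{-\kappa m/16}$. Since $n\ln(3n)\leq\kappa m/32$, this holds for the whole net with the stated probability.

Let $\theta$ be as in the statement. Let $v'$ be a unit vector and $v$ a nearest point of the net. At most $\kappa m/8$ rows of $W^{(1)}$ have moved by more than $\kappa^6$. So at least $\kappa m/8$ rows $\zeta$ of $W^{(1)}$ are within $\kappa^6$ of a point that is good for $v$. For each of them,
\[
|F_{v'}(\zeta)|\geq\frac\kappa2-\frac{\fC\sqrt n\ln n}n\geq\frac\kappa4.
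\]
Hence $\|X^{(1)}v'\|^2\geq(\kappa/8)(\kappa/4)^2$.
\end{proof}

\begin{lemma}\label{l:back}
With probability at least $1-\fC ne^{-\fc m}$, we have $\|\delta_\beta^{(\ell)}(\theta_0)\|^2\gtrsim m$ for all $\beta$ and $\ell$.
\end{lemma}

\begin{proof}
Fix $\beta$ and omit it. Each of the following steps fails with probability at most $\fC e^{-\fc m}$. Given the earlier layers, the entries of $z^{(\ell)}$ are independent centered Gaussians of variance $\|x^{(\ell-1)}\|^2$. Since $\sigma$ is Lipschitz and not constant, Bernstein's inequality and induction give $\|x^{(\ell)}\|\asymp1$ and $\|\sigma'(z^{(\ell)})\|^2\gtrsim m$. As $a$ is independent of $z^{(H)}$, it also gives $\|\delta^{(H)}\|^2\gtrsim m$.

For $\ell<H$, condition on $z^{(1)},\dots,z^{(H)}$, on $a$, and on $W^{(k)}$ for $k\geq\ell+2$. These determine $\delta^{(\ell+1)}$. The conditional law of $W^{(\ell+1)}$ is that of a fixed matrix plus $\tilde W\Pi$, where $\tilde W$ is a standard Gaussian matrix and $\Pi$ is the projection onto the orthogonal complement of $x^{(\ell)}$. So $\delta^{(\ell)}$ has the law of a fixed vector plus
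\[
m^{-1/2}\|\delta^{(\ell+1)}\|\diag(\sigma'(z^{(\ell)}))\,\Pi g,
\]
with $g$ a standard Gaussian vector. Its norm has second moment $\gtrsim\|\delta^{(\ell+1)}\|^2$, and is Lipschitz in $g$ with constant $\lesssim\|\delta^{(\ell+1)}\|/\sqrt m$. Gaussian concentration gives $\|\delta^{(\ell)}\|\gtrsim\|\delta^{(\ell+1)}\|$. Take a union bound over $\ell$ and $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:linear}]
By \eqref{e:good} and Lemma \ref{l:init}, there is $M=(\ln m)^\fC$ such that, with high probability, $\theta_0\in\cG_M$, $\|u_0\|\leq M\sqrt n$, and the conclusions of Proposition \ref{p:first} and Lemma \ref{l:back} hold. Consider the ball around $\theta_0$ of radius $\rho=M^2\sqrt{n/\kappa^3}$. We have $n\kappa^{-16}=n^{1+4\epsilon/5}\leq m^{1-\fc}$. Hence $\rho^2\leq\kappa^{13}m/8$, and $M^\fC\rho=o(\sqrt m)$ for every fixed $\fC$. By Proposition \ref{p:first} and Lemmas \ref{l:pert} and \ref{l:back}, throughout the ball
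\[
\la_{\min}\big((X^{(1)})^\top X^{(1)}\big)\gtrsim\kappa^3,\qquad\min_{\beta,\ell}\|\delta_\beta^{(\ell)}\|^2\gtrsim m.
\]
Each block of parameters contributes a positive semidefinite matrix to $K^{(2)}$. If $H=1$, the block $a$ contributes $(X^{(1)})^\top X^{(1)}$. If $H\geq2$, the block $W^{(2)}$ contributes the entrywise product of $(X^{(1)})^\top X^{(1)}$ and the Gram matrix of the vectors $\delta_\beta^{(2)}/\sqrt m$. By the Schur product theorem, the smallest eigenvalue of this product is at least
\[
\la_{\min}\big((X^{(1)})^\top X^{(1)}\big)\min_\beta\|\delta_\beta^{(2)}\|^2/m.
\]
In both cases $\la_{\min}(K^{(2)})\geq\mu:=\fc\kappa^3\geq n^{-\epsilon}$ on the ball. Since $\|u_0\|/\sqrt\mu<\rho$, Lemma \ref{l:path} completes the proof.
\end{proof}

\end{document}
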